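# Proving Differential Privacy with Limited Lookahead: A Cube-Root Barrier for Online Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow execution lets a randomness alignment depend on events that have not happened yet. We ask how much of this dependence is needed when the programmer may write any algorithm at all for the task. We study pure $\epsilon$-differential privacy for linear queries that arrive online, over $n$ records from a universe of size $d\ge(3e^\epsilon n)^4$. The *lookahead* of a proof is the amount of information about the future that it uses.

Fix $\epsilon$, and let $d$ and the number of queries $k\ge n\ln d$ be polynomial in $n$. We show that the best normalized error of a program whose alignment proof has lookahead $b\le\sqrt n$ is $(n(1+b))^{-1/3}$, up to logarithmic factors. In particular, a ShadowDP program has error $\Omega(n^{-1/3})$ if its alignment is injective and its annotations do not mention unread queries. Differential privacy itself permits error $\tilde O(n^{-1/2})$. The lower bound holds for every implementation and running time. The matching programs are inefficient, and their alignments are not given by ShadowDP annotations.

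## 1 Introduction

Differentially private algorithms are easy to get wrong, and several languages now check their privacy mechanically. Platforms such as PINQ [11] add up the costs of trusted primitives. LightDP [16] goes further with *randomness alignment*, and verifies Sparse Vector from first principles. ShadowDP, by Wang, Ding, Wang, Kifer and Zhang [14], adds a *shadow execution* and verifies Report Noisy Max, whose alignment depends on later queries. Subsequent tools search for the annotations [13] and even for the program [15].

The expressiveness of these systems is usually measured by the benchmarks they accept. A rejected program says little, since another program with the same accuracy might be accepted. The more basic question is whether insisting on an alignment proof costs accuracy.

In this paper, we show that it does, by a polynomial factor, for answering linear queries online. The classical pure-private algorithm for this task is private multiplicative weights [8]. It is built on Sparse Vector, has a simple alignment, and has normalized error $\tilde O(n^{-1/3})$. Fitzsimons [7] and Zou [17] recently obtained error $\tilde O(n^{-1/2})$ for queries known in advance, and Zou's method adapts to online queries. We prove that, over large universes, no online program with this accuracy has a LightDP or ShadowDP proof. We also determine how much dependence on the future an alignment needs in order to reach it.

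Our contributions are as follows.

1. A language-independent model of alignment proofs for online programs, with a quantitative notion of lookahead (Section 3).
2. A lower bound for all programs. For $n^{-1/2}\le\alpha\le1/16$, $d\ge(3e^\epsilon n)^4$ and $k\ge\alpha^{-2}\ln d$, error $\alpha$ requires
$$\epsilon+b=\Omega\big(\ln d/(\alpha^3n)\big),$$
where $\epsilon$ is the cost of the proof and $b$ its lookahead (Section 4).
3. A converse. Every sufficiently private online mechanism that emits a fixed number of bits has an approximate implementation with an injective alignment of controlled lookahead. For fixed $\epsilon$ and polynomial $d,k$, this matches the lower bound up to logarithmic factors for all $b\le\sqrt n$ (Section 5).
4. Consequences in the same regime for LightDP, ShadowDP, systems with many shadow executions, and platforms that compose Sparse Vector with arbitrary one-shot mechanisms (Section 6).

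## 2 Preliminaries and Illustrating Example

### 2.1 Differential Privacy

A database is a histogram $x\in\mathbb N^d$ with $\|x\|_1$ records. Databases $x,x'$ are *adjacent* if $\|x-x'\|_1=1$. A linear query is a vector $a\in[-1,1]^d$, with answer $\langle a,x\rangle$. An *online mechanism* runs for $k$ rounds. In round $t$ it reads $a_t$ and outputs $y_t$ before it sees $a_{t+1}$.

**Definition 1 (Privacy).** An online mechanism is $\epsilon$-differentially private if $P_x(y\in E)\le e^\epsilon P_{x'}(y\in E)$ for every fixed query sequence, all adjacent $x,x'$ and every event $E$.

For discrete outputs, this is equivalent to privacy against adaptively chosen queries.

**Definition 2 (Accuracy).** A mechanism is *$(\alpha,\beta)$-accurate* if, for every database with $n$ records and every fixed query sequence, with probability at least $1-\beta$ we have $|y_t-\langle a_t,x\rangle|\le\alpha n$ for all $t$. It is *weakly $\alpha$-accurate* if this bound holds with probability at least $7/8$ for each $t$ separately.

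Our lower bound assumes only weak accuracy. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln n$.

### 2.2 Randomness Alignment

An alignment [14, 16] for $x,x'$ is an injective map $\omega\mapsto\omega'$ on noise vectors such that the program gives the same output on $(x,\omega)$ and on $(x',\omega')$. Moving a Laplace sample of scale $r$ by $v$ costs $|v|/r$. If the total cost never exceeds $\epsilon$, a change of variables proves $\epsilon$-differential privacy.

For continuous noise, the change of variables must also preserve volume. Throughout, a *shift* is an injective map that is a translation on each of countably many measurable pieces, each translation moving finitely many samples.

### 2.3 The Private Multiplicative Weights Algorithm

Our running example is the following version of the algorithm of Hardt and Rothblum [8], with $N=\lfloor32\alpha^{-2}\ln d\rfloor+1$.

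```
p := uniform distribution on {1,...,d};  count := 0;
for t = 1,...,k
  read a;
  for s = +1, -1
    while (count < N and Test(s(<a,x> - n<a,p>) - αn/2))
      p(v) := p(v) exp(sα a(v)/4) for all v;  normalize p;
      count := count + 1;
  output n<a,p>;
```

The algorithm makes at most $2k+N$ tests. A call `Test(g)` *errs* if it returns true with $g<-\alpha n/4$, or false with $g>\alpha n/4$.

**Lemma 1.** If $x$ has $n$ records and no test errs, every answer has error at most $\alpha n$.

The proof is standard and appears in the Appendix.

**Aligning randomness.** Implement `Test` by Sparse Vector, with threshold noise of scale $2/\epsilon$ and query noise of scale $4N/\epsilon$. The usual alignment [14, 16] moves the threshold by 1 and the noise of each positive test by 2, at total cost at most $\epsilon$. No test errs if all noise values are at most $\alpha n/8$ in magnitude. Hence the algorithm is $(\alpha,\beta)$-accurate whenever
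$$\epsilon\ \ge\ \frac{32N}{\alpha n}\ln\frac{2k+N+1}{\beta}.\tag{1}$$
For fixed $\epsilon$ and polynomial $d,k$, this gives $\alpha=\tilde O(n^{-1/3})$.

**Challenges.** To show that no verifiable program does much better, we cannot simply charge for each answer. A program may keep hidden state, and one early shift can protect arbitrarily many later answers, as the threshold shift does here. A shadow execution can even erase the cost paid so far.

### 2.4 Approach Overview

We ask about $\alpha^{-2}\ln d$ random queries, each slightly biased on the records of $x$. To answer them, the program must in effect read each query at those records. A typical record $u$ then has influence $\Omega(1/(\alpha n))$ on the next answer.

Now delete $u$. The biases are too weak to single out $u$ in a large universe, so in the shadow execution $u$ has almost no influence. The same holds in the aligned execution, whose noise has bounded density with respect to ordinary noise.

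The original and aligned executions therefore enter each round with next-answer distributions that differ by $\Omega(1/(\alpha n))$ on average, whatever was shifted earlier. Each difference must be paid for in cost or in lookahead.

## 3 Online Alignment: Programs and Proofs

### 3.1 Programs

In round $t$, a program receives a fresh block of noise $\omega_t$ from a standard probability space. A block may be an infinite sequence of samples. The blocks are independent, and
$$y_t=A_t(x;\,a_{\le t},\,\omega_{\le t})$$
for arbitrary measurable functions $A_t$. This allows any hidden state and any noise distribution.

### 3.2 Proofs

**Definition 3 (Online alignment).** An online alignment consists of measurable maps $\omega'_t=f_t(a_{\le t},\omega_{\le t})$ and costs $c_t=c_t(a_{\le t},\omega_{\le t})\ge0$ such that, for all $a_{\le t}$, $\omega_{<t}$ and measurable $g\ge0$,
$$\mathbb E_{\omega_t}\big[e^{-c_t}g(\omega'_t)\big]\le\mathbb E_{\omega_t}\big[g(\omega_t)\big].\tag{2}$$

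Inequality (2) is the change of variables for one round. It holds for a shift of Laplace and uniform samples, where Laplace samples have the usual cost and uniform samples move for free within their range. Indeed, the density drops by at most a factor $e^{c_t}$, and the pieces have disjoint images. By Fubini's theorem, (2) also holds if finitely many samples are drawn and each is moved by a shift that depends on the earlier ones.

A proof may wait until the end and then choose among online alignments.

**Definition 4 (Proof with lookahead).** A proof with *cost* $\epsilon$ and *lookahead* $b$ supplies three things for each ordered adjacent pair $x,x'$: countably many online alignments $(f^j,c^j)$, weights $\pi_j>0$ with $\sum_j\pi_j\le1$, and a measurable index $J=J(a,\omega)$. Write $\omega^j$ for the noise produced by $f^j$. For every query sequence $a$, we require:

- **(P1)** Almost surely, the outputs on $(x,\omega)$ and $(x',\omega^J)$ are equal.
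- **(P2)** Almost surely, $\sum_tc_t^J\le\epsilon$.
- **(P3)** $P(\omega^J\in E)\le e^\epsilon P(\omega\in E)$ for every event $E$.
- **(P4)** $\mathbb E\ln(1/\pi_J)\le b$.

Conditions (P1) and (P3) imply $\epsilon$-differential privacy. A proof that chooses among $M$ alignments has lookahead $\ln M$.

Applying (2) from the last round to the first gives $\mathbb E[e^{-\sum_tc_t^j}g(\omega^j)]\le\mathbb E g(\omega)$. So (P3) follows from (P2) when there is only one alignment. It also follows when $\omega\mapsto\omega^J$ is injective: the events $\{J=j\}$ then have disjoint images, and we sum the inequality over them.

## 4 Lower Bound

Throughout this section, assume
$$n^{-1/2}\le\alpha\le\tfrac1{16},\qquad d\ge(3e^\epsilon n)^4,\qquad K=\min\Big\{k,\Big\lfloor\frac{\ln d}{128\alpha^2}\Big\rfloor\Big\}.\tag{3}$$
Fix a weakly $\alpha$-accurate program that has a proof with cost $\epsilon$ and lookahead $b$.

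**Hard inputs.** Let $S$ be a uniform $n$-element subset of $\{1,\dots,d\}$, let $u$ be uniform in $S$, and put $S'=S\setminus\{u\}$. The databases $x$ and $x'$ are the indicator vectors of $S$ and $S'$.

Let $\nu_{S,\mu}$ be the product distribution on $\{-1,1\}^d$ with mean $\mu$ on $S$ and mean 0 elsewhere. Let $\nu_S$ be its mixture over $\mu$ uniform in $[0,8\alpha]$. Given $S$, draw $a_1,\dots,a_K$ independently from $\nu_S$. Any later queries are fixed arbitrarily.

**Next-answer functions.** For $t\le K$ and $a\in\{-1,1\}^d$, define
$$h_t(a)=P_{\omega_t}\big[A_t(x;\,a_{<t}a,\,\omega_{<t}\omega_t)>4\alpha n\big].$$
This is a random function, determined before round $t$. Define $h_t^j$ in the same way with $x'$ and $\omega^j_{<t}$ in place of $x$ and $\omega_{<t}$. Define $h_t^\dagger$ with $x'$ and the unchanged noise $\omega_{<t}$; this is the shadow execution. Put
$$V_t^j=\mathbb E_{a\sim\nu_S}\big|h_t(a)-h_t^j(a)\big|.$$

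We first show that a proof pays for all of these differences.

**Lemma 2 (Cost).** $\mathbb E\sum_{t\le K}V_t^J\le\epsilon+b$.

*Proof.* Fix $S$, $u$ and $j$. Let $y_t^j$ be the output on $(x',\omega^j)$, and set
$$X_t=e^{-c_t^j}\,\mathbf 1[y_t=y_t^j].$$
Condition on $a_{\le t}$ and $\omega_{<t}$. The expectation of $X_t\mathbf 1[y_t>4\alpha n]$ is at most $h_t(a_t)$, because $X_t\le1$. It is also at most the expectation of $e^{-c_t^j}\mathbf 1[y_t^j>4\alpha n]$, which is at most $h_t^j(a_t)$ by (2). Treating the complementary event in the same way, we obtain, at the query $a_t$,
$$\mathbb E[X_t\mid a_{\le t},\omega_{<t}]\le\min\{h_t,h_t^j\}+\min\{1-h_t,1-h_t^j\}=1-|h_t-h_t^j|.$$
The query $a_t$ is independent of the past. Hence $\mathbb E[X_t\mid a_{<t},\omega_{<t}]\le1-V_t^j\le e^{-V_t^j}$.

Since $V_t^j$ is determined by $a_{<t}$ and $\omega_{<t}$, the product $W^j=\prod_{t\le K}X_te^{V_t^j}$ has expectation at most 1. By (P1) and (P2),
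$$1\ge\mathbb E\sum_j\pi_jW^j\ge\mathbb E\exp\Big(\sum_{t\le K}V_t^J-\epsilon-\ln\frac1{\pi_J}\Big).$$
Apply Jensen's inequality and (P4), then average over $S$ and $u$. ∎

**Influence.** For $h:\{-1,1\}^d\to\mathbb R$, let
$$D_vh(a)=\tfrac12\big(h(a^{v\to1})-h(a^{v\to-1})\big),\qquad I(h)=\mathbb E_{a\sim\nu_S}D_uh(a),$$
where $a^{v\to s}$ is $a$ with coordinate $v$ set to $s$. The next lemma is a form of the fingerprinting lemma [4, 6].

**Lemma 3 (Original execution).** $\mathbb E\,I(h_t)\ge1/(16\alpha n)$.

*Proof.* Fix $S$. Let $F(\mu)$ be the probability that $y_t>4\alpha n$ when the earlier queries come from $\nu_S$ and $a_t$ comes from $\nu_{S,\mu}$.

Under $\nu_{S,\mu}$, the true answer has mean $\mu n$ and variance at most $n\le(\alpha n)^2$. By Chebyshev's inequality, it deviates from its mean by $3\alpha n$ or more with probability at most $1/9$. Weak accuracy gives
$$F(0)\le\tfrac18+\tfrac19<\tfrac14,\qquad F(8\alpha)>\tfrac34.$$
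Differentiating the product measure gives $F'(\mu)=\sum_{v\in S}\mathbb E\,\mathbb E_{a\sim\nu_{S,\mu}}D_vh_t(a)$. Averaging over $\mu\in[0,8\alpha]$,
$$\sum_{v\in S}\mathbb E\,\mathbb E_{a\sim\nu_S}D_vh_t(a)=\frac{F(8\alpha)-F(0)}{8\alpha}\ge\frac1{16\alpha}.$$
Given $S$, the record $u$ is uniform in $S$ and independent of $h_t$. Dividing by $n$ proves the claim. ∎

**Lemma 4 (Aligned execution).** $\mathbb E|I(h_t^J)|\le1/(32\alpha n)$.

*Proof.* For fixed $S$, $u$ and queries, $|I(h_t^J)|$ and $|I(h_t^\dagger)|$ are the same nonnegative function, evaluated at $\omega^J$ and at $\omega$ respectively. By (P3),
$$\mathbb E|I(h_t^J)|\le e^\epsilon\,\mathbb E|I(h_t^\dagger)|.$$

The function $D_uh$ ignores coordinate $u$, and $\nu_S$ and $\nu_{S'}$ have the same marginal on the other coordinates. Under $\nu_{S'}$, coordinate $u$ is an independent uniform sign. Therefore
$$I(h_t^\dagger)=\mathbb E_{a\sim\nu_{S'}}\big[a(u)h_t^\dagger(a)\big].$$

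Consider a reference experiment, with expectation $\mathbb E_0$, in which $a_1,\dots,a_{t-1}$ are drawn from $\nu_{S'}$ instead. In this experiment, given $S'$, the element $u$ is uniform outside $S'$ and independent of $h_t^\dagger$. The functions $a\mapsto a(v)$ for $v\notin S'$ are orthonormal under $\nu_{S'}$, and $0\le h_t^\dagger\le1$. Bessel's inequality gives
$$\mathbb E_0\,I(h_t^\dagger)^2\le\frac1{d-n+1}\le\frac2d.$$

Include the biases $\mu_s$ of the queries in both experiments. The true experiment then has density $Z=\prod_{s<t}(1+\mu_sa_s(u))$ with respect to the reference experiment. By the choice of $K$,
$$\mathbb E_0Z^2\le(1+64\alpha^2)^K\le\sqrt d.$$
The Cauchy–Schwarz inequality gives $\mathbb E|I(h_t^\dagger)|\le\sqrt2\,d^{-1/4}$. Using (3),
$$\mathbb E|I(h_t^J)|\le\frac{\sqrt2}{3n}\le\frac1{2n}\le\frac1{32\alpha n}.\qquad∎$$

We can now prove the main theorem.

**Theorem 1 (Lower bound).** Under (3), if a weakly $\alpha$-accurate online program has a proof with cost $\epsilon$ and lookahead $b$, then
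$$\epsilon+b\ge\frac K{64\alpha n}.$$
In particular, if $k\ge\alpha^{-2}\ln d$, then
$$\epsilon+b\ge2^{-14}\,\frac{\ln d}{\alpha^3n}.$$

*Proof.* Under $\nu_S$, given the other coordinates, each value of $a(u)$ has probability at least $(1-8\alpha)/2\ge1/4$. So $|I(g)|\le2\,\mathbb E_{\nu_S}|g|$ for every function $g$. Take $g=h_t-h_t^J$. Lemmas 3 and 4 give
$$\mathbb E\,V_t^J\ge\frac1{64\alpha n}\qquad(t\le K).\tag{4}$$
Sum over $t$ and apply Lemma 2. For the last claim, (3) gives $\ln d/(128\alpha^2)\ge1$, so $K\ge\ln d/(256\alpha^2)$. ∎

When $b=0$ and $K=k$, the bound reads $\alpha n\ge k/(64\epsilon)$, which is the error of independent Laplace noise up to a constant. When $b=0$ and $k\ge\alpha^{-2}\ln d$, it matches (1) up to the logarithm displayed there.

## 5 Sufficiency of Lookahead

We now show that lookahead can replace privacy cost at essentially the rate that Theorem 1 allows.

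Let $0<\gamma\le1/20$ and $0<\beta\le1/2$. Let $B$ be a $\gamma$-differentially private online mechanism that emits a fixed number of bits in each round. Suppose it emits $T$ bits in total, of which at most $N\ge1$ are ones. Set
$$Q=\lceil T^2/(\beta^2\gamma)\rceil,\qquad m=\lfloor1/(7\gamma)\rfloor.$$
Then $e^{6\gamma}\le1+7\gamma\le1+1/m$ and $2/m\le21\gamma$.

**Lemma 5 (Rounding).** There is a $2\gamma$-differentially private online mechanism $C$ with the following properties on every input. It is within total variation distance $2\beta$ of $B$. Its expected number of ones is at most $2N$. The conditional probabilities of each bit, given the earlier bits, are positive multiples of $1/Q$.

*Proof.* Flip each output bit of $B$ independently with probability $\beta/T$. This preserves privacy and changes the distribution by at most $\beta$. Every conditional probability now lies in $[\beta/T,1-\beta/T]$.

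Round the conditional probability of a one to a nearest multiple of $1/Q$. The relative change in the probability of either value is at most $\beta\gamma/(2T)$. So the probability of each string changes by a factor in $[e^{-\beta\gamma},e^{\beta\gamma}]$. The privacy parameter is at most $\gamma+2\beta\gamma$, the distance from $B$ is at most $\beta+\beta\gamma$, and the expected number of ones is at most $e^{\beta\gamma}(N+\beta)$. ∎

We run $C$ from a uniform seed $r\in\mathbb Z_Q^T$, identifying $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$. Bit $s$ is $\mathbf 1[r_s<Qp_s]$, where $p_s$ is its conditional probability of being one. Write $C(z;r)$ for the output on database $z$, and $[m]$ for $\{1,\dots,m\}$. Given a little spare room, seeds can be aligned by changing few coordinates.

**Lemma 6 (Matching).** Fix the queries and databases $z,z'$ with $\|z-z'\|_1\le3$. There is an injection
$$\psi:\mathbb Z_Q^T\times[m]\to\mathbb Z_Q^T\times[m+1],\qquad(r,i)\mapsto(r',i'),$$
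such that $C(z;r)=C(z';r')$. For uniform $(r,i)$, the expected number of coordinates in which $r$ and $r'$ differ is at most $40\gamma\sqrt N$.

*Proof.* The output distributions $P,P'$ on $z,z'$ are within a factor $e^{6\gamma}$ of each other. Let $p_s,p'_s$ be their conditional probabilities of a one after the same prefix, and let $\Delta_s=|p_s-p'_s|$. Expectations below are under $P$.

We first construct a randomized map. The seeds that produce a string $w$ form a box $\prod_sI_s$ on $z$ and a box $\prod_sI'_s$ on $z'$, where $I_s,I'_s$ are nested nonempty intervals. Given $r$ with output $w$, draw the coordinates of $r'$ independently, using a maximal coupling of the uniform distributions on $I_s$ and $I'_s$. Conditional on $w$, the seed $r'$ is uniform on its box. So for every $r'$ in that box,
$$\sum_r\Pr(r\to r')=P(w)/P'(w)\le1+1/m.\tag{5}$$
Given $w$, coordinate $s$ changes with probability at most $\Delta_s/P(w_s\mid w_{<s})$. Averaging over the two values of $w_s$, the expected number of changes is at most $2\,\mathbb E\sum_s\Delta_s$.

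The relative entropy between Bernoulli distributions with means $p_s$ and $p'_s$ is at least $\Delta_s^2/(2\max\{p_s,p'_s\})$. Since $p'_s\le e^{12\gamma}p_s\le2p_s$, this is at least $\Delta_s^2/(4p_s)$. Moreover,
$$\mathrm{KL}(P\|P')\le\sum_w(P(w)-P'(w))\ln\frac{P(w)}{P'(w)}\le6\gamma(e^{6\gamma}-1)\le42\gamma^2.$$
By Cauchy–Schwarz and the chain rule,
$$\mathbb E\sum_s\Delta_s\le\Big(4\,\mathbb E\sum_sp_s\Big)^{1/2}\mathrm{KL}(P\|P')^{1/2}\le\sqrt{8N\cdot42\gamma^2}\le20\gamma\sqrt N.$$

Finally, give the pair $((r,i),(r',i'))$ weight $\Pr(r\to r')/(m+1)$. The weights at each source sum to 1. By (5), the weights at each target sum to at most 1. The bipartite matching polytope is integral, so these weights are a convex combination of injections that use only pairs of positive weight. One of these injections makes at most the average number of changes. ∎

It remains to create the extra room. One Laplace shift suffices.

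**Theorem 2 (Implementation).** For $B$ as above and every $n$, there is an online program using Laplace and uniform samples such that:

1. On databases with at most $n$ records and any fixed queries, its output is within total variation distance $3\beta$ of the output of $B$.
2. It has a proof with cost $21\gamma$ and lookahead
$$\ln(3(m+1))+40\gamma\sqrt N\,\ln(TQ),$$
in which $\omega\mapsto\omega^J$ is a shift, and in particular injective.

*Proof.* Let $L=n+\lceil m\ln(1/\beta)\rceil$. For integers $\ell$, define
$$g(\ell)=\min\{1,(1+1/m)^{\ell-L}\}.$$

*The program.* At the start of round 1, repeat the following trial until it is accepted. Draw a Laplace sample $\eta$ of scale 1 and a uniform sample $\xi\in[0,1)$. Set $\ell=\lfloor m\eta/2\rfloor$, and accept if $\xi<g(\ell)$.

For the accepted level $\ell$, sort the records of $x$ and keep the first $\max\{L-\ell,0\}$ of them, or all if there are fewer. Call the result $z$. Run $C$ on $z$, drawing each seed coordinate in the round that needs it.

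*Distribution.* For $\ell\ge0$, the probability that the accepted level is $\ell+1$ is at most $e^{-2/m}(1+1/m)\le e^{-1/m}$ times the probability that it is $\ell$. So the level exceeds $L-n$ with probability at most $\beta$. Otherwise $z=x$, and Lemma 5 gives the first claim.

*Alignment.* Leave rejected trials unchanged. Add $2/m$ to the accepted $\eta$, which raises its level to $\ell+1$. Let $z'$ be the truncation of $x'$ at this level.

- If $\ell\ge L$, both $z$ and $z'$ are empty, and we change nothing else.
- If $\ell<L$, then $\|z-z'\|_1\le3$ and $g(\ell+1)=(1+1/m)g(\ell)$. Cut $[0,g(\ell+1))$ into $m+1$ cells of length $g(\ell)/m$. The sample $\xi$ lies in a cell $i\le m$. Let $(r',i')=\psi(r,i)$, with $\psi$ from Lemma 6. Translate $\xi$ into cell $i'$ and replace $r$ by $r'$.

In both cases the same trial is accepted first, and the outputs agree. From the aligned noise we can recover that trial, then $\ell$, then $\psi$, and then the original noise. So the map is a shift. Its cost is $2/m\le21\gamma$.

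*Lookahead.* Index the online alignments by $(\delta,\sigma)\in\mathbb Z_Q^T\times\mathbb Z_{m+1}$. Alignment $(\delta,\sigma)$ adds $2/m$ to the accepted $\eta$, rotates the $m+1$ cells by $\sigma$ if $\ell<L$, and adds $\delta_s$ to each $r_s$. In each round this is a shift that needs no future information, so (2) holds. The map above is the alignment with index $J=(r'-r,\,i'-i)$, or $J=(0,0)$ when $\ell\ge L$.

Let $|\delta|$ be the number of nonzero coordinates of $\delta$, and set
$$\pi_{\delta,\sigma}=\frac{(TQ)^{-|\delta|}}{3(m+1)}.$$
These weights sum to at most $(1+1/T)^T/3<1$. Given a level $\ell<L$, the pair $(r,i)$ is uniform. Lemma 6 now gives (P4). ∎

We apply this theorem to a version of the running example that uses Zou's input smoothing [17]. The Appendix gives the adaptation.

**Lemma 7.** Let $N$ be as in Section 2.3. There is an online mechanism that emits $2N$ bits per round, with at most $N$ ones in total, from which $(\alpha,2\beta)$-accurate answers can be computed online. It is differentially private with parameter
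$$\frac{4\sqrt{2N}}{\alpha n}\,\ln\frac{2k+2N}\beta\,\Big(1+\sqrt{2\ln(2d/\beta)}\Big).$$

**Theorem 3 (Trade-off).** Fix $\epsilon>0$. Let $d\ge(3e^\epsilon n)^4$ and $k\ge n\ln d$ be bounded by a fixed polynomial in $n$. Let $\alpha^*(b)$ be the infimum of those $\alpha$ for which some $(\alpha,1/8)$-accurate online program has a proof with cost $\epsilon$ and lookahead $b$. As $n\to\infty$, uniformly for $0\le b\le\sqrt n$,
$$\alpha^*(b)=\tilde\Theta\big((n(1+b))^{-1/3}\big).$$

*Proof.* For the lower bound, we may assume $\alpha\le1/16$. Apply Theorem 1 with $\alpha'=\max\{\alpha,n^{-1/2}\}$. It gives $\alpha'^3\ge2^{-14}\ln d/(n(\epsilon+b))$. For large $n$ the right side exceeds $n^{-3/2}$, so $\alpha'=\alpha$.

For the upper bound, take $\beta=1/40$ and $n^{-1/2}\le\alpha\le1$. The mechanism of Lemma 7 is $\gamma$-differentially private for $\gamma=C_1\ln^2n/(\alpha^2n)$, where $C_1$ is a constant. If $\gamma\le1/20$, Theorem 2 gives an $(\alpha,1/8)$-accurate program with cost $21\gamma$ and lookahead at most
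$$C_2\Big(\ln n+\frac{\ln^{7/2}n}{\alpha^3n}\Big)$$
for a constant $C_2\ge1$.

If $b\ge2C_2\ln n$, choose $\alpha^3=2C_2\ln^{7/2}n/(nb)$. The lookahead is then at most $b$. Since $b\le\sqrt n$, we have $\gamma=O(\ln^{-1/3}n)$, so $\gamma\le1/20$ and $21\gamma\le\epsilon$ for large $n$. If $b<2C_2\ln n$, use the Sparse Vector program of Section 2.3, whose alignment is online, together with (1). ∎

In this regime, lookahead $\tilde\Theta(\sqrt n)$ is therefore necessary and sufficient for error $\tilde O(n^{-1/2})$.

## 6 Case Studies

We now apply the lower bound to specific proof systems. In each case, the program reads one query per iteration of an outer loop, and annotations mention only queries that have been read. They may depend on $x$ and $x'$ in any way. We assume (3) and $k\ge\alpha^{-2}\ln d$.

### 6.1 LightDP and Composition Platforms

A LightDP proof moves each sample by a shift determined by the current state. It is therefore a single online alignment, so $b=0$ and
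$$\alpha^3\ge2^{-14}\ln d/(\epsilon n).$$

The same bound holds for a platform that offers Sparse Vector and *every* one-shot pure-private mechanism with discrete outputs, and requires their costs to sum to at most $\epsilon$ on every run.

To see this, give each call to an $\epsilon_i$-private mechanism its seed and an infinite list of unused uniform samples. The alignment spends the first unused sample to draw a new seed, conditioned on the call returning the same value on $x'$. It passes the remaining samples on as the new unused list. The resulting noise has density at most $e^{\epsilon_i}$, so (2) holds with cost $\epsilon_i$. Composing these steps with the alignment of Sparse Vector gives one online alignment.

This also shows that the barrier is specific to online queries. If all queries are known in advance, any pure-private mechanism with discrete outputs is a single call.

### 6.2 ShadowDP

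In ShadowDP [14], the original, aligned and shadow executions perform the same sampling commands. A selector can replace the aligned execution by the shadow execution and reset the cost. The final alignment is thus determined by the last switch: earlier samples are unchanged, and the remaining samples move as annotated.

We assume, as the definition of an alignment requires, that each annotation is a shift of its sample and that the final map is injective. Fixing the sample at which the last switch occurs gives an online alignment, so (P1)–(P3) hold. The next theorem needs no bound on the number of samples, provided it is almost surely finite.

**Theorem 4 (ShadowDP).** Under the assumptions of this section, every weakly $\alpha$-accurate program with a ShadowDP proof of cost $\epsilon$ satisfies $\alpha\ge n^{-1/3}/26$.

*Proof.* Let $J$ be the round of the last switch, capped at $K+1$, with $J=1$ if there is no switch. For $j\le K+1$, define $f^j$ on the first $K$ rounds as follows.

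- Before round $j$, it is the identity.
- In round $j$, it uses the aligned noise held at the end of that round.
- After round $j$, it applies the annotated shifts.

On the event $J=j$, this agrees with the final alignment on the first $K$ rounds. It satisfies (2) in every round except possibly round $j$, and on that event the other rounds cost at most $\epsilon$ in total.

Repeat the proof of Lemma 2 with $\pi_j=1/(K+1)$, omitting the factor $t=j$ from $W^j$. Since $V_j^j\le1$, we obtain
$$\mathbb E\sum_{t\le K}V_t^J\le\epsilon+\ln(K+1)+1.$$
By (3), $K+1\le n\ln d$ and $\epsilon+\ln n+1\le\frac14\ln d$. So the right side is at most $\ln d$.

Inequality (4) used only accuracy and (P3), and so still applies. Hence $\ln d\ge K/(64\alpha n)\ge2^{-14}\ln d/(\alpha^3n)$. Since $26^3>2^{14}$, the claim follows. ∎

### 6.3 Many Shadow Executions

Consider an extension that maintains $w$ executions on $x'$. Each moves every sample by its own shift, and any execution may copy another at a sampling command. Suppose the program draws at most $R$ samples, the final alignment is injective, and the history of the final execution contains at most $h$ copies.

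There are at most $w(wR+1)^h$ such histories, and each defines an online alignment. Theorem 1 gives
$$\epsilon+(h+1)\ln(wR+1)\ge2^{-14}\ln d/(\alpha^3n).$$
For fixed $\epsilon$ and polynomial $w,R$, error $\tilde O(n^{-1/2})$ thus requires $h=\tilde\Omega(\sqrt n)$.

## 7 Related Work

**Alignment and coupling proofs.** Wang et al. [14] identified dependence on the future as the obstacle to verifying Report Noisy Max in LightDP [16]. Our work quantifies that obstacle. CheckDP [13] and DPGen [15] automate alignment proofs. We know of no earlier accuracy lower bound that applies to all programs with such proofs. Pointwise equality in coupling proofs [2, 3] can condition on an entire output, which may carry a great deal of information about the future, so our theorem does not exclude those proofs.

**Query release.** Fitzsimons [7] proved the square-root rate for offline pure-private query release, and Zou [17] achieved it in polynomial time. Lemma 7 rests on Zou's curvature argument, and we use it only as an ingredient. Nikolov and Tang [12] give online algorithms under approximate privacy. Bun, Steinke and Ullman [4] separate offline, online and adaptive queries for all private mechanisms. Our separation is between private mechanisms and those with a given kind of proof. Joseph et al. [9] study a related distinction between total privacy and summed per-round privacy in the local model.

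**Other related techniques.** The hard queries and Lemma 3 follow the fingerprinting method [4–6]. Lemmas 2 and 4 let us charge for influence in every round, with no cancellation between rounds. Lookahead is a quantitative counterpart of prophecy variables [1]. A close analogue of our result is the lower bound of Kumar and Ramesh [10] for Markovian couplings of a rapidly mixing chain.

## 8 Conclusions and Future Work

For online linear queries over a large universe, requiring a LightDP or ShadowDP proof changes the achievable error from about $n^{-1/2}$ to about $n^{-1/3}$. No rewriting of the program avoids the loss. For fixed $\epsilon$ and polynomial $d,k$, lookahead closes the gap at a rate that we have determined up to logarithmic factors.

The programs of Theorem 2 take exponential time, and their alignments come from a matching argument. It remains open to design a practical type system that uses this much lookahead. We also leave open the exact logarithmic factors, and the smallest universe on which the barrier appears.

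## Appendix

### A Proof of Lemma 1

A positive test implies $s\langle a,x/n-p\rangle\ge\alpha/4$. By Hoeffding's lemma, the update then lowers $\mathrm{KL}(x/n\,\|\,p)$ by at least $(\alpha/4)^2-\frac12(\alpha/4)^2=\alpha^2/32$. This quantity is nonnegative and starts at no more than $\ln d$. So `count` never reaches $N$, and every while loop ends with a negative test.

The loop for $s=+1$ ends with $\langle a,x/n-p\rangle\le3\alpha/4$. An update changes $\langle a,p\rangle$ by at most $\alpha/4$, because its derivative in the exponent parameter is a variance bounded by 1. So any update with $s=-1$ leaves $\langle a,p\rangle\ge\langle a,x/n\rangle$, and the first bound is preserved. The second loop ends with $\langle a,p-x/n\rangle\le3\alpha/4$. ∎

### B Proof of Lemma 7

The following lemma is due to Zou [17], up to constants.

**Lemma 8 (Smoothing).** Let $f:\mathbb R\to(0,1]$ be smooth with $(\ln f)''\ge-\kappa^2$, where $\kappa>0$. Let $\bar f$ be its convolution with the Laplace density of scale $1/\kappa$. For $0<\rho<1$, the function $H=(1-\rho)f+\rho\bar f$ satisfies
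$$|(\ln H)'|\le\kappa\big(1+\sqrt{2\ln(2/\rho)}\big).$$

*Proof.* We have $|\bar f'|\le\kappa\bar f$. At a given point, write $|f'|/f=\kappa(1+w)$. The claim is immediate if $w\le0$. Otherwise, integrating in the direction in which $f$ increases gives
$$\bar f\ge\frac f2\int_0^\infty e^{w\tau-\tau^2/2}\,d\tau\ge\frac f2e^{w^2/2}.$$
Consequently,
$$\frac{|H'|}H\le\kappa+\kappa w\frac{(1-\rho)f}H\le\kappa+\kappa w\min\Big\{1,\frac2\rho e^{-w^2/2}\Big\}.$$
Since $we^{-w^2/2}$ decreases for $w\ge1$, the last term is at most $\kappa\sqrt{2\ln(2/\rho)}$. ∎

**The mechanism.** Put
$$\lambda=\frac4{\alpha n}\ln\frac{2k+2N}\beta,\qquad\kappa=\lambda\sqrt{2N}.$$
Independently for each coordinate of $x$, add Laplace noise of scale $1/\kappa$ with probability $\beta/d$. Run the algorithm of Section 2.3 on the resulting real vector, with the following test. The variable $Z$ is initially 0.

```
Test(g):  Z := Z + exp(λg);
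          with probability exp(λg)/(1+Z): { Z := 0; return true; }
          otherwise: return false;
```

For each round and each sign, emit the number of positive tests in unary, padded with zeros to $N$ bits. The bits and queries determine all test results and updates, and hence the answers. An arbitrary bit string is decoded by counting the ones in each block.

**Privacy.** Divide the tests into phases, ending a phase at each positive test. There are at most $N$ phases. Within a phase with arguments $g_1,g_2,\dots$, let $Z_i=\sum_{l\le i}e^{\lambda g_l}$. By telescoping, the first $i$ tests are all negative with probability $1/(1+Z_i)$. Test $i$ is the first positive one with probability
$$\frac{e^{\lambda g_i}}{(1+Z_{i-1})(1+Z_i)}.$$

Fix the queries and a possible output string. Each $g_i$ is then affine in the input vector, with coefficients in $[-1,1]$. The second derivative of $\ln(1+Z_i)$ in any input coordinate is a variance, and is at most $\lambda^2$. So the log-probability of the string has second derivative at least $-2N\lambda^2=-\kappa^2$ in each coordinate.

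Adjacent databases differ by 1 in one coordinate. Condition on the noise added to the other coordinates, apply Lemma 8 with $\rho=\beta/d$, and average. This gives the stated privacy parameter.

**Accuracy.** With probability at least $1-\beta$, no input noise is added. Assume this. A test with $g<-\alpha n/4$ is positive with probability at most $e^{-\lambda\alpha n/4}$.

Given the state at the start of a phase, its arguments are fixed for as long as the tests are negative. By the telescoping formula, the first test of the phase with $g>\alpha n/4$ is reached and is negative with probability at most $e^{-\lambda\alpha n/4}$.

Thus some test errs with probability at most $(2k+2N)e^{-\lambda\alpha n/4}=\beta$. Lemma 1 completes the proof. ∎
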